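# Sublinear Sparse Reconstruction from Delsarte–Goethals Frames with ℓ₂/ℓ₂ Guarantees at Nearly Linear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Delsarte–Goethals frames are deterministic sensing matrices with $N$ rows and $\mathcal C=N^{r+2}$ columns. Their known sublinear decoders are guaranteed only up to sparsity $k=O(\sqrt N)$, and the decoders that go further examine every column. This paper gives, for each fixed $r$, a sublinear decoder that works up to $k=N/\operatorname{polylog}N$. It uses $\tilde O(kN+k^{r+2})$ operations per bit of precision. For almost every support, the guarantee covers all coefficient values and all noise vectors, and the error is at most $1+\epsilon$ times the norm of the noise. No lower bound on the coefficients or on the signal-to-noise ratio is assumed. When the noise in the data domain has random signs, we obtain an $\ell_2/\ell_2$ bound with constant $1+\epsilon$. The main tool is a list decoder for Delsarte–Goethals codes that works at every radius and has the optimal exponent in its running time.

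## I. Introduction

In compressed sensing, a vector $\alpha\in\mathbb C^{\mathcal C}$ with $k$ significant entries must be estimated from $f=\Phi\alpha+\mu$. Here $\Phi$ is an $N\times\mathcal C$ matrix with unit columns, $N\ll\mathcal C$, and $\mu$ is measurement noise. Let $S$ be the set of significant positions, let $\alpha_S$ be $\alpha$ with all other entries set to zero, and let $\|\cdot\|$ denote the Euclidean or operator norm. An *$\ell_2/\ell_2$ guarantee* bounds the error by multiples of $\|\alpha-\alpha_S\|$ and $\|\mu\|$. A decoder is *sublinear* if it uses $o(\mathcal C)$ operations.

Cohen, Dahmen and DeVore [4] showed that an $\ell_2/\ell_2$ guarantee for all signals forces $N=\Omega(\mathcal C)$, so either the matrix or the signal must be random. Very fast decoders exist for random matrices designed for the purpose [5], [6], and for sparse Hadamard spectra with random support [7]. Our subject is the deterministic Delsarte–Goethals frames, whose columns are binary chirps, acting on signals with uniformly random $S$.

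Calderbank, Howard and Jafarpour [1] studied chirp reconstruction for these frames, at a cost of $O(kN\log^2N)$. For white noise in the data domain they obtained
$$\|\hat\alpha-\alpha_S\|\le\frac{2}{1-\epsilon}\big(\|\alpha-\alpha_S\|+\|\mu\|\big).\tag{1}$$
Their theorem concerns least squares on the true support, and finding that support requires a large signal-to-noise ratio. The same authors note in [3] that this algorithm is guaranteed only for $k=O(\sqrt N)$. For the Kerdock frame ($r=0$), Calderbank, Gilbert and Strauss [8] gave a $\operatorname{poly}(k,\log N)$ algorithm with approximation factor $1+\epsilon+O(k^2/\sqrt N)$. Later chirp decoders have been assessed by simulation [9], [10].

Nearly linear sparsity has been reached by giving up sublinear time. The Reed–Muller sieve [3] costs $N\mathcal C$ operations, and its main theorem assumes Gaussian noise and a lower bound on the smallest coefficient. Convex programming succeeds when the signs are random as well as the support [11], [12]. For randomly subsampled unitary matrices it also recovers all signs on a random support [13].

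We obtain nearly linear sparsity and sublinear time together. Fix $r$ and $\epsilon$, and let $k\le c_{r,\epsilon}N/\log^4N$. Our decoder is not given the support, and each of its iterations uses $(kN+k^{r+2})\log^{O(1)}N$ operations. After $J$ iterations, in the setting of (1),
$$\|\hat\alpha-\alpha_S\|\le\epsilon\|\alpha-\alpha_S\|+(1+\epsilon)\|\mu\|+2^{-J}\|\alpha_S\|.\tag{2}$$
Theorem 9 and Corollary 10 give the full statements. For $J=O(\log N)$ the cost is sublinear up to $k=N/\operatorname{polylog}N$. For example, if $r\ge1$ and $k=N^\kappa$ with $\frac12\le\kappa<1$, the cost is $\mathcal C^{\kappa+o(1)}$. To our knowledge, this is the first sublinear decoder for these frames with a guarantee beyond $k=O(\sqrt N)$.

The matrix is fixed, but the decoder uses random bits, and we have not optimized constants or logarithms. Up to logarithms, the cost matches that of chirp reconstruction when $k\le N^{1/(r+1)}$, which is the whole range for the Kerdock frame. For larger $k$ it is higher than $kN$.

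The randomness of the support enters through one geometric property, which strengthens the statistical isometry property of [2]. Put $H=\Phi^*\Phi-I$.

**Definition 1.** A set $S$ of columns is *$(s,\rho)$-isolated* if every $s$-sparse vector $v$, whatever its support, satisfies
$$\|(Hv)_S\|\le\rho\,(\|v\|+\|\Phi v\|).$$

Chirp reconstruction multiplies two measurements at a time. We multiply $r+2$ at a time, and choose them by syndrome decoding. This gives fast access to the Fourier transform of a product of correlations, to which we apply the hashing methods of sparse Fourier algorithms [15], [16]. The closest precedent is the reduction of Kopparty and Saraf [14] from sparse unbiased codes to the Hadamard code. The resulting list may be far longer than $k$, and two further steps reduce it to a small, well-conditioned set of columns.

## II. Delsarte–Goethals Codes

Let $m$ be odd, $N=2^m$, $0\le r\le(m-1)/2$, and $\mathbb F=\mathbb F_N$. Throughout,
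$$d=r+2,\qquad \mathcal C=N^d,\qquad L=\log_2\mathcal C,\qquad\theta=2^r/\sqrt N .$$

We use the Galois ring description of the codes [23]. Let $\mathcal R=GR(4,m)$, let $\operatorname{Tr}:\mathcal R\to\mathbb Z_4$ and $\operatorname{tr}:\mathbb F\to\mathbb F_2$ be the traces, and let $[x]\in\mathcal R$ be the Teichmüller lift of $x\in\mathbb F$. Then
$$[x]+[y]=[x+y]+2[\sqrt{xy}].\tag{3}$$
The additive group $\mathcal G=\mathcal R\times\mathbb F^r$ has order $\mathcal C$ and carries the perfect pairing
$$(u,t)\cdot(u',t')=\operatorname{Tr}(uu')+2\sum_{n=1}^r\operatorname{tr}(t_nt'_n)\in\mathbb Z_4 .$$
The rows of $\Phi$ are indexed by $x\in\mathbb F$ and the columns by $\gamma\in\mathcal G$:
$$\varphi_\gamma(x)=N^{-1/2}\,i^{\gamma\cdot\sigma(x)},\qquad \sigma(x)=\big([x],x^3,x^5,\dots,x^{2^r+1}\big).$$
Let $\gamma=(u,t)$ and $\bar u=u\bmod2$. By (3), the exponent $Q_\gamma(x)=\gamma\cdot\sigma(x)$ satisfies
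$$Q_\gamma(x+a)=Q_\gamma(x)+Q_\gamma(a)+2\operatorname{tr}(xP_\gamma(a)),\tag{4}$$
where
$$P_\gamma(a)=\bar u^2a+\sum_{n=1}^r\big(t_na^{2^n}+(t_na)^{2^{-n}}\big).$$
The bilinear forms $\operatorname{tr}(xP_\gamma(a))$ make up the set $DG(m,r)$. Thus $\Phi$ is the normalized matrix of [1], up to unimodular column factors that affect none of our results.

We need the subgroups
$$\mathcal G_1=2\mathcal G=2\mathcal R\times\{0\},\qquad\mathcal G_{d-1}=\{\gamma:2\gamma=0\}=2\mathcal R\times\mathbb F^r,\qquad\mathcal G_d=\mathcal G .$$
Each $\mathcal G_j$ has order $N^j$. The first two are annihilators of each other, and they coincide when $r=0$. Note also that $P_\gamma(a)^{2^r}$ is a polynomial in $a$ of degree at most $4^r$, whose coefficients determine $\gamma$ modulo $\mathcal G_1$.

The following facts are standard.

**Lemma 1.** *Each coset of $\mathcal G_1$ indexes an orthonormal basis, so $\|\Phi^*g\|^2=(\mathcal C/N)\|g\|^2$ for all $g$. Every entry of $H$ has modulus at most $\theta$.*

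*Proof.* Adding $(2[\xi],0)$ to $\gamma$ multiplies $\varphi_\gamma$ by $(-1)^{\operatorname{tr}(\xi x)}$, which gives the first claim. If $\gamma\notin\mathcal G_1$, then (4) gives $|\sum_xi^{Q_\gamma(x)}|^2\le N|\ker P_\gamma|\le4^rN$. ∎

Call $\sigma(x_1)+\dots+\sigma(x_j)$ the *syndrome* of the tuple $(x_1,\dots,x_j)$. Call the tuple *independent* if it is linearly independent over $\mathbb F_2$. The next lemma counts nonsingular solutions of power-sum equations, a device familiar from mean value estimates [24].

**Lemma 2.** *Fix $r$ and let $j\in\{1,d-1,d\}$. Any given character of $\mathcal G_j$ is induced, through the pairing, by the syndromes of at most $O_r(1)$ independent $j$-tuples. The independent $d$-tuples with a given syndrome can be listed in time $O_r(m^{O(1)})$.*

*Proof.* Put
$$E_1=\sum_lx_l,\qquad E_2=\sum_{l<l'}x_lx_{l'},\qquad M_n=\sum_lx_l^{2^n+1}.$$
By (3), the syndrome is $([E_1]+2[\sqrt{E_2}],M_1,\dots,M_r)$. Its character on $\mathcal G_1$ determines $E_1$, which settles the case $j=1$.

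For $j=d$, the character prescribes $E_1,E_2,M_1,\dots,M_r$. Column $l$ of the Jacobian of these $d$ equations is $(1,\,E_1+x_l,\,x_l^2,\dots,x_l^{2^r})$. If the Jacobian were singular, a nonzero polynomial
$$c+c_0X+c_1X^2+c_2X^4+\dots+c_rX^{2^r}$$
would vanish at every $x_l$, and hence on their affine span over $\mathbb F_2$. For an independent tuple this span has $2^{r+1}$ points, which is impossible.

For $j=d-1\ge2$, the character prescribes $E_1,M_1,\dots,M_r$. A singular Jacobian now gives such a polynomial with $c_0=0$. It is a square, so it has at most $2^{r-1}$ distinct roots, whereas the affine span has $2^r$ points.

Independent solutions are therefore nonsingular, and so they are isolated over the algebraic closure. Bézout's inequality bounds the number of isolated solutions by the product of the degrees, which depends only on $r$.

To list the solutions for $j=d$, adjoin a variable $Y$ and the equation $Y\cdot\det(\text{Jacobian})=1$. The new system has finitely many solutions over the algebraic closure, and its degrees and number of variables depend only on $r$. The degrees in a Gröbner basis are bounded in terms of these quantities [25], so a lexicographic basis costs $O_r(1)$ field operations. Back substitution requires the roots in $\mathbb F$ of $O_r(1)$ univariate polynomials of degree $O_r(1)$. These are found in time polynomial in $m$ [26]. Finally, discard the dependent tuples. ∎

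Almost all supports are isolated. The proof uses Maurey's empirical method, as in work on subsampled Fourier matrices [21], [22].

**Theorem 3.** *There is an absolute constant $C_0\ge4$ such that, for $s\ge k$, a uniformly random $k$-subset $S$ of $\mathcal G$ is $(s,\,C_0\theta\sqrt{sL^3})$-isolated with probability at least $1-1/\mathcal C$.*

*Proof.* Let $\mathcal V$ consist of the $4\mathcal C$ vectors $\pm e_\gamma,\pm ie_\gamma$. For $1\le p\le L$, put $\lambda_p=2^{-p}\theta$ and $q_p=144\cdot4^pL$. Let $\mathcal N_p$ be the set of averages of $q_p$ elements of $\mathcal V$, with repetition allowed. Then $|\mathcal N_p|\le2^{q_p(L+2)}$.

For a fixed set $V\subseteq\mathcal G$,
$$\mathbb E\,2^{|S\cap V|}=\sum_{I\subseteq V}\Pr[I\subseteq S]\le(1+k/\mathcal C)^{|V|}\le2^{2k|V|/\mathcal C}.$$
By Markov's inequality and a union bound, with probability at least $1-L/\mathcal C^2$ we have
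$$|S\cap V|\le2k|V|/\mathcal C+q_p(L+2)+2L\tag{5}$$
for every $p$ and every set $V=\{\gamma:|(Hv')_\gamma|\ge3\lambda_p/4\}$ with $v'\in\mathcal N_p$. Assume this event.

Let $v$ lie in the convex hull of $\mathcal V$ and put $y=Hv$, so that $\|y\|_\infty\le\theta$. Let $v'$ be the average of $q_p$ independent elements of $\mathcal V$ with mean $v$. Hoeffding's inequality, applied to real and imaginary parts at deviation $\lambda_p/6$, gives
$$\Pr\big[\|Hv'-y\|_\infty>\lambda_p/4\big]\le4\mathcal Ce^{-2L}<1.$$
So some $v'\in\mathcal N_p$ has $\|Hv'-y\|_\infty\le\lambda_p/4$, and (5) yields
$$\#\{\gamma\in S:|y_\gamma|>\lambda_p\}\le\frac{2k}{\mathcal C}\,\#\{\gamma:|y_\gamma|\ge\lambda_p/2\}+O(4^pL^2).$$
Multiply by $4\lambda_p^2$ and sum over $p$. The entries of $y_S$ of modulus at most $\lambda_L$ contribute at most $k\lambda_L^2\le\theta^2$. Hence
$$\|y_S\|^2\le O(k/\mathcal C)\|y\|^2+O(\theta^2L^3).$$

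The convex hull contains every $v$ with $\|v\|_1\le1/\sqrt2$. By homogeneity, every $v$ satisfies
$$\|(Hv)_S\|\le O\big(\sqrt{k/\mathcal C}\,\|Hv\|+\theta L^{3/2}\|v\|_1\big).$$
Lemma 1 gives $\|Hv\|\le\sqrt{\mathcal C/N}\,\|\Phi v\|+\|v\|$. The theorem follows because $\sqrt{k/N}\le\theta\sqrt s$, and $\|v\|_1\le\sqrt s\,\|v\|$ for $s$-sparse $v$. ∎

## III. The Syndrome Reconstruction Algorithm

Write the measurements as
$$f=\Phi\alpha_S+\nu,\qquad\nu=\Phi(\alpha-\alpha_S)+\mu .$$
Let $0<\epsilon\le1$, and assume from now on that
$$1\le k\le\frac{c\,\epsilon^6N}{4^rL^4},\tag{6}$$
where $c>0$ is a small absolute constant. Set
$$\delta=\frac{\epsilon}{200},\qquad K=\Big\lceil\frac{k}{\delta^2}\Big\rceil,\qquad\rho=\frac{\delta^2}{100\sqrt L}.$$
For small enough $c$, condition (6) gives $C_0\theta\sqrt{3KL^3}\le\rho$. In particular $K\le N$ and $\delta\ge\rho\ge1/\mathcal C$. By Theorem 3, all but a fraction $1/\mathcal C$ of the supports are $(3K,\rho)$-isolated.

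We write $H_T$ for the principal submatrix of $H$ on $T$, and $w(T)=\sum_{\gamma\in T}w_\gamma$. Inner products are taken so that $(\Phi^*g)_\gamma=\langle g,\varphi_\gamma\rangle$. Sparse vectors are stored as lists. Arithmetic operations, comparisons and random samples have unit cost.

The outer loop follows the pattern of CoSaMP [20].

> **Algorithm 1: Syndrome Reconstruction**
>
> Input: $f,k,\epsilon,J$. Start with $z=0$ and repeat $J$ times:
> 1. Set $g=f-\Phi z$ and $w=\mathrm{Identify}(g)$.
> 2. Set $w'_\gamma=w_\gamma+|z_\gamma|^2$ and $T=\mathrm{Filter}(w')$.
> 3. Set $\hat\alpha=z_T+\big(\Phi^*(f-\Phi z_T)\big)_T$.
> 4. Let $z$ be a best $k$-term approximation of $\hat\alpha$.
>
> Output: $\hat\alpha$ and $z$.

The search over columns is done by a list decoder. Given $g$ and $\tau>0$ with $\|g\|\le\tau\sqrt K$, the procedure $\mathrm{List}(g,\tau)$ must return a set satisfying
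$$\{\gamma:|\langle g,\varphi_\gamma\rangle|\ge2\tau\}\subseteq\mathrm{List}(g,\tau)\subseteq\{\gamma:|\langle g,\varphi_\gamma\rangle|\ge\tau\}.\tag{7}$$
It is constructed in Section IV.

This list can have on the order of $K^{r+2}$ members. Identify reduces it to $2K$ weighted columns by coordinate descent on
$$\mathcal E(\beta)=\|g-\Phi\beta\|^2+\|\beta\|^2 .$$
To keep the number of list decodings small, it uses the sample-and-prune idea of [17]. Put
$$\nabla(\beta)=\Phi^*(g-\Phi\beta)-\beta=\Phi^*g-2\beta-H\beta,\tag{8}$$
and call $\gamma$ *active* if $|\nabla_\gamma(\beta)|\ge\tau$. Let $\mathcal A(\beta)$ consist of the members of $\mathrm{List}(g-\Phi\beta,\tau)$ outside the support of $\beta$, together with the active indices inside that support. By (7), all members of $\mathcal A(\beta)$ are active, and all nonmembers have $|\nabla_\gamma(\beta)|<2\tau$.

> **Algorithm 2: Identify$(g)$**
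>
> If $g=0$, return $0$. Set $\tau=\|g\|/\sqrt K$, $\beta=\beta^0=0$ and $\mathcal L=\mathcal A(0)$. For $t=1,\dots,2L$:
> 1. Choose $M$ uniformly from $\{0,\dots,8K-1\}$.
> 2. If $\mathcal L\neq\emptyset$, repeat $M$ times: draw $\gamma$ uniformly from $\mathcal L$, and if it is active, add $\nabla_\gamma(\beta)/2$ to $\beta_\gamma$.
> 3. Set $\beta^t=\beta$, and replace $\mathcal L$ by $\mathcal L\cap\mathcal A(\beta)$.
>
> Return the weights $w_\gamma=\sum_t|\beta^t_\gamma|^2$.

Beyond the square-root range, the selected columns may be linearly dependent. An error in the kernel of $\Phi$ would then be invisible in later residuals. Filter removes columns until the rest are nearly orthonormal. It combines the trace potential used in robust statistics [18] with local-ratio charging [19].

> **Algorithm 3: Filter$(w)$**
>
> Let $U$ be the support of $w$, and set budgets $b_\gamma=w_\gamma$. Repeat:
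> 1. Draw $O(L)$ fresh standard complex Gaussian vectors $\xi\in\mathbb C^U$. Let $\tilde p_\gamma$ be $\frac43$ times the average of $|((H_U)^L\xi)_\gamma|^2$.
> 2. If $\tilde p(U)\le\delta^{2L}$, return $U$.
> 3. Find the least $t$ for which $Z=\{\gamma\in U:b_\gamma\le t\tilde p_\gamma\}$ satisfies $\tilde p(Z)\ge\tilde p(U)/2$.
> 4. Subtract $\min(b_\gamma,t\tilde p_\gamma)$ from $b_\gamma$ for each $\gamma\in U$, and remove $Z$ from $U$.

## IV. Analysis of the Algorithm

We first construct the list decoder. This part makes no assumption on the signal or its support.

**Theorem 4.** *Fix $r$. For every $K\ge1$ and every $g$ with $\|g\|\le\tau\sqrt K$, a set satisfying (7) can be computed with probability at least $1-\mathcal C^{-4}$ in $O_r(K^{r+2}m^{O(1)})$ operations, given random access to $g$.*

*Proof.* Implied constants in this proof depend only on $r$. Rescale so that $\tau=K^{-1/2}$ and $\|g\|\le1$, and put $F(\gamma)=\langle g,\varphi_\gamma\rangle$. Choose $B=2^q$ with $C_rK\le B<2C_rK$, where $C_r$ is a sufficiently large constant.

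If $B>N$, compute all of $F$ with one Walsh–Hadamard transform per coset of $\mathcal G_1$. This costs $\mathcal Cm^{O(1)}\le B^dm^{O(1)}$. Assume therefore that $B\le N$. Steps 1–4 describe one random *trial*.

*Step 1: splitting the measurements.* Draw $\xi_1,\dots,\xi_d$ independently and uniformly from $\mathbb F$. For $1\le l\le d$, set $g_l(x)=2^dg(x)$ if $\operatorname{tr}(\xi_lx)=1$ and $\operatorname{tr}(\xi_nx)=0$ for all $n\ne l$. Set $g_l(x)=0$ otherwise. A tuple that takes one point from each of several of these supports is independent. Define
$$F_l(\gamma)=\langle g_l,\varphi_\gamma\rangle,\qquad\Pi(\gamma)=\prod_{l=1}^dF_l(\gamma).$$
Write $\xi_I=\sum_{n\in I}\xi_n$. Expanding the indicator in characters gives
$$|F_l(\gamma)-F(\gamma)|\le\sum_{\emptyset\ne I\subseteq\{1,\dots,d\}}\big|F\big(\gamma+(2[\xi_I],0)\big)\big|.$$
Each $\xi_I$ is uniform, so by Lemma 1 each summand has mean square at most $1/N\le\tau^2/C_r$. For a fixed $\gamma$, the sum is therefore at most $\tau/5$ with probability at least $0.99$. In that case
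$$\big|\,|\Pi(\gamma)|^{1/d}-|F(\gamma)|\,\big|\le\tau/5.\tag{9}$$

*Step 2: moments.* Let $j\in\{1,d-1,d\}$, let $I\subseteq\{1,\dots,d\}$ have size $j$, and let $\gamma_0\in\mathcal G$. Then
$$\prod_{l\in I}F_l(\gamma_0+\gamma)=N^{-j/2}\sum_{(x_l)_{l\in I}}\Big(\prod_{l\in I}g_l(x_l)\Big)\,i^{-(\gamma_0+\gamma)\cdot\sum_l\sigma(x_l)} .$$
Regard this as a function of $\gamma\in\mathcal G_j$. Only independent tuples contribute, so by Lemma 2 each character of $\mathcal G_j$ collects $O(1)$ terms. Parseval and Cauchy–Schwarz give
$$\sum_{\gamma\in\gamma_0+\mathcal G_j}\ \prod_{l\in I}|F_l(\gamma)|^2\le O(1)\prod_{l\in I}\|g_l\|^2=O(1).$$
The geometric mean of the summands over all choices of $I$ is $|\Pi(\gamma)|^{2j/d}$. The arithmetic–geometric mean inequality now gives
$$\sum_{\gamma\in\gamma_0+\mathcal G_j}|\Pi(\gamma)|^{2j/d}=O(1).\tag{10}$$

*Step 3: Fourier coefficients.* By orthogonality of characters,
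$$\hat\Pi(\omega):=\sum_\gamma\Pi(\gamma)\,i^{\gamma\cdot\omega}=\sqrt{\mathcal C}\sum_{\sigma(x_1)+\dots+\sigma(x_d)=\omega}\ \prod_lg_l(x_l).$$
Again only independent tuples contribute. Lemma 2 therefore evaluates $\hat\Pi$ at any point in time $m^{O(1)}$.

*Step 4: hashing.* Independently draw $\omega_1,\dots,\omega_q$ uniformly from $\mathcal G$, and $\omega_{q+1},\dots,\omega_{(r+1)q}$ uniformly from $\mathcal G_{d-1}$. The homomorphism $\pi(\gamma)=(\gamma\cdot\omega_n)_n$ takes values in $\mathbb Z_4^q\times(2\mathbb Z_4)^{rq}$, a group of order $B^d$. For $\gamma\ne0$,
$$\Pr[\pi(\gamma)=0]=\begin{cases}B^{-1},&\gamma\in\mathcal G_1,\\ B^{-1}B^{-r},&\gamma\in\mathcal G_{d-1}\setminus\mathcal G_1,\\ B^{-2}B^{-r},&\gamma\notin\mathcal G_{d-1}.\end{cases}$$
In each case this equals $B^{-j}$, where $j\in\{1,d-1,d\}$ is least with $\gamma\in\mathcal G_j$. Call this $j$ the level of $\gamma$.

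Fix $\gamma$. Let $V_j$ be the set of $\gamma'\ne\gamma$ such that $\pi(\gamma')=\pi(\gamma)$ and $\gamma'-\gamma$ has level $j$. By (10) and Markov's inequality, with probability at least $0.99$ we have $\sum_{V_j}|\Pi|^{2j/d}=O(B^{-j})$ at every level. Since $j\le d$, this implies
$$\sum_{\gamma'\ne\gamma,\ \pi(\gamma')=\pi(\gamma)}|\Pi(\gamma')|^2\le\sum_j\Big(\sum_{V_j}|\Pi|^{2j/d}\Big)^{d/j}=O(B^{-d}).\tag{11}$$
Call the trial *good for $\gamma$* if (9) and (11) hold. This has probability at least $0.98$.

For $a\in\mathcal G$, define the table of bucket sums
$$Y_a(y)=\sum_{\pi(\gamma')=y}\Pi(\gamma')\,i^{\gamma'\cdot a}.$$
Its Fourier coefficients are the values $\hat\Pi(a+\sum_nc_n\omega_n)$ with $(c_n)\in\mathbb Z_4^q\times\{0,1\}^{rq}$. Step 3 and one fast Fourier transform compute the whole table in $B^dm^{O(1)}$ operations.

For uniform $a$, the mean square of $Y_a(\pi(\gamma))-\Pi(\gamma)i^{\gamma\cdot a}$ is the left side of (11). If $C_r$ is large and the trial is good for $\gamma$, then with probability at least $0.99$ over $a$,
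$$\big|Y_a(\pi(\gamma))-\Pi(\gamma)\,i^{\gamma\cdot a}\big|\le(\tau/5)^d.\tag{12}$$

*Step 5: location.* Suppose that $|F(\gamma)|\ge2\tau$ and that the trial is good for $\gamma$. Then $|\Pi(\gamma)|\ge(9\tau/5)^d$, so the relative error in (12) is at most $9^{-d}$.

Fix $(r+1)m$ generators of $\mathcal G$. For each generator $o$ and each bucket $y$, round $Y_{a+o}(y)/Y_a(y)$ to the nearest power of $i$, choosing arbitrarily if this is undefined. At $y=\pi(\gamma)$, the result is $i^{\gamma\cdot o}$ with probability at least $0.98$. A majority vote over $O(m)$ independent choices of $a$ finds all the values $\gamma\cdot o$ with probability at least $0.99$. These values determine $\gamma$ by linear algebra.

Each bucket proposes at most one candidate in this way. After $O(m)$ independent trials, the $O(mB^d)$ candidates include every $\gamma$ with $|F(\gamma)|\ge2\tau$, except with probability $\mathcal C^{-4}/2$.

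*Step 6: estimation.* Run $O(m)$ further trials, each with one uniform $a$. By (9), (12) and the inequality $|s^{1/d}-t^{1/d}|\le|s-t|^{1/d}$ for $s,t\ge0$, the number $|Y_a(\pi(\gamma))|^{1/d}$ is within $2\tau/5$ of $|F(\gamma)|$ with probability at least $0.97$. Except with probability $\mathcal C^{-4}/2$, the median over the trials has this accuracy for every $\gamma$. Keeping the candidates whose median is at least $3\tau/2$ gives (7). ∎

The exponent $r+2$ in Theorem 4 cannot be lowered. Let $3\mid m$, and let $g$ be the normalized indicator of the subfield of order $N^{1/3}$. The map $\sigma$ sends this subfield into a subgroup of order $N^{d/3}$. All $N^{2d/3}$ elements of its annihilator have $F(\gamma)=N^{-1/3}$. For $K=4N^{2/3}$ and $\tau=K^{-1/2}$, the list must therefore have at least $(K/4)^{r+2}$ members.

Below the square-root threshold there is a second list decoder, whose exponent is independent of $r$. It applies Reed–Solomon decoding to the autocorrelation spectra used in [1].

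**Lemma 5.** *For every $r$, if $K\le\sqrt N/(2^{r+1}m)$, a set satisfying (7) can be computed in $N^{O(1)}$ operations, with absolute constants.*

*Proof.* We use the theorem of Guruswami and Sudan [27]. Given $n$ distinct points of $\mathbb F^2$, it lists, in time polynomial in $n$ and $N$, all polynomials of degree at most $D$ whose graphs contain more than $\sqrt{Dn}$ of the points.

Normalize as before, and put
$$A(a,\xi)=\sum_xg(x+a)\overline{g(x)}(-1)^{\operatorname{tr}(\xi x)}.$$
Then $|A|\le1$ and $\sum_{a,\xi}|A(a,\xi)|^2\le N$. By (4),
$$N|F(\gamma)|^2=\sum_ai^{-Q_\gamma(a)}A(a,P_\gamma(a)).$$
If $|F(\gamma)|\ge2\tau$, the terms of modulus above $2/K$ have total modulus at least $2N/K$. Hence, for some $\lambda\in\{2^{-1},\dots,2^{-m}\}$, at least $N/(Km\lambda)$ terms have modulus above $\lambda$.

The set $\{(a,\xi^{2^r}):|A(a,\xi)|>\lambda\}$ has $n\le N/\lambda^2\le N^3$ points. The graph of $P_\gamma(a)^{2^r}$ contains at least $N/(Km\lambda)\ge2\sqrt{4^rn}$ of them. Run the Guruswami–Sudan algorithm with $D=4^r$ for each $\lambda$. Each resulting polynomial of the form $P_\gamma(a)^{2^r}$ specifies a coset of $\mathcal G_1$. Evaluate $F$ on these cosets and keep the indices with $|F|\ge\tau$. ∎

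In the next three lemmas, $S$ is a $(3K,\rho)$-isolated set of size $k$.

**Lemma 6.** *For every $g$, with probability at least $1-2\mathcal C^{-3}$, Identify returns weights on at most $2K$ indices such that $w(\mathcal G)\le2L\|g\|^2$ and*
$$\|(\Phi^*g)_D\|\le2\sqrt{w(D)}+3\delta\|g\|\qquad\text{for every }D\subseteq S.$$
*It makes at most $2L+1$ calls to List and uses $KNm^{O(1)}$ other operations, apart from intersecting the lists.*

*Proof.* Assume $g\neq0$. An update decreases $\mathcal E$ by $|\nabla_\gamma|^2/2\ge\tau^2/2$, and $\mathcal E(0)=K\tau^2$. So any sequence of updates has length at most $2K$. Throughout the run,
$$\|\beta\|\le\|g\|,\qquad\|g-\Phi\beta\|\le\|g\|,\qquad\|\Phi\beta\|\le2\|g\|.$$
This proves the bounds on the support and sum of $w$, and shows that every call to List is admissible. If the residual $g-\Phi\beta$ is maintained, each test or update costs $Nm^{O(1)}$.

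For the analysis, replace any incorrect output of List by a correct one. This changes the run with probability at most $(2L+1)\mathcal C^{-4}\le\mathcal C^{-3}$.

Condition on the start of a round with $\mathcal L\ne\emptyset$, and imagine making $8K$ draws. Let $a_n$ be the expected fraction of $\mathcal L$ that is active after $n$ draws. The expected number of updates is $\sum_{n<8K}a_n$, and this is at most $2K$. Thus the expected active fraction after the random number $M$ of draws is at most $1/4$. Only active indices survive step 3. After $2L$ rounds, $\mathbb E|\mathcal L|\le\mathcal C\,4^{-2L}=\mathcal C^{-3}$.

Suppose that the final list is empty. Each $\gamma$ then has $|\nabla_\gamma(\beta^t)|<2\tau$ for some $0\le t\le2L$. By (8),
$$|(\Phi^*g)_\gamma|\le2\tau+2\sqrt{w_\gamma}+\Big(\sum_{t=1}^{2L}|(H\beta^t)_\gamma|^2\Big)^{1/2}.$$
Isolation gives $\|(H\beta^t)_S\|\le3\rho\|g\|$. Take norms over $D$, and use $\tau\sqrt k\le\delta\|g\|$ and $3\rho\sqrt{2L}\le\delta$. ∎

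**Lemma 7.** *Let $w\ge0$ be supported on at most $3K$ indices. With probability at least $1-\mathcal C^{-3}$, Filter uses $KNm^{O(1)}$ operations and returns a set $T$ with*
$$\|H_T\|\le\delta,\qquad w(S\setminus T)\le(26\rho/\delta)^2\,w(\mathcal G\setminus S).$$

*Proof.* In a given round, put $p_\gamma=((H_U)^{2L})_{\gamma\gamma}$ and $P=p(U)=\operatorname{trace}\,(H_U)^{2L}$. The variable $((H_U)^L\xi)_\gamma$ is complex Gaussian with variance $p_\gamma$. With a large enough constant in step 1, Chernoff's bound gives $p_\gamma\le\tilde p_\gamma\le2p_\gamma$ for all $\gamma$ in each of the first $O(L^2)$ rounds, except with probability $\mathcal C^{-3}$. Assume this event. At termination, $\|H_U\|^{2L}\le P\le\delta^{2L}$.

In a round that does not terminate, $p(Z)\ge\tilde p(U)/4\ge P/4$. Let $(v_n)$ be an orthonormal eigenbasis of $H_{U\setminus Z}$, padded with zeros. Jensen's inequality gives
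$$\operatorname{trace}\,(H_{U\setminus Z})^{2L}=\sum_n(v_n^*H_Uv_n)^{2L}\le\sum_nv_n^*(H_U)^{2L}v_n=p(U\setminus Z)\le\tfrac34P .$$
Initially $P\le\mathcal C^{2L+1}$, and the procedure stops once $2P\le\delta^{2L}$. Since $\delta\ge1/\mathcal C$, there are $O(L^2)$ rounds. Each uses $O(L^2)$ products with $H_U$. A product costs $O(KN)$ once the columns have been generated.

It remains to bound the weight removed from $S$. Consider a round that does not terminate, so that $P>\delta^{2L}/2$. Let $v$ be a unit eigenvector of $H_U$ with eigenvalue $\lambda$. Then $\|\Phi v\|^2=1+\lambda$, and isolation gives
$$|\lambda|\,\|v_S\|\le\|(Hv)_S\|\le\rho(2+|\lambda|).$$
If $|\lambda|\ge\delta/4$, it follows that $\|v_S\|\le9\rho/\delta$. The remaining eigenvalues contribute at most $\mathcal C(\delta/4)^{2L}\le2\mathcal C^{-3}P$ to $P$. Summing over an eigenbasis,
$$p(S\cap U)=\sum\lambda^{2L}\|v_S\|^2\le83(\rho/\delta)^2P .$$
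Hence $\tilde p(S\cap U)\le\eta\,\tilde p(U)$, where $\eta=166(\rho/\delta)^2\le1/4$.

The budgets in $S$ therefore lose at most $\eta t\,\tilde p(U)$ in this round. Budgets on $U$ are positive, so $t>0$. By minimality of $t$, the indices with $b_\gamma\ge t\tilde p_\gamma$ carry at least half of $\tilde p(U)$. So the budgets outside $S$ lose at least $(\frac12-\eta)t\,\tilde p(U)\ge t\,\tilde p(U)/4$.

A removed index has lost its whole budget, and no budget becomes negative. Summing over rounds gives $w(S\setminus T)\le4\eta\,w(\mathcal G\setminus S)$, and $4\eta\le(26\rho/\delta)^2$. ∎

**Lemma 8.** *If $\|H_T\|\le\delta$ and $|S\cup T|\le3K$, then $\|H_{S\cup T}\|\le2\delta$.*

*Proof.* Put $\Lambda=\|H_{S\cup T}\|$. Let $v$ be a unit vector supported on $S\cup T$, and let $u=v-v_S$. Then
$$v^*Hv=v_S^*Hv+\overline{v_S^*Hu}+u^*Hu .$$
By isolation, each of the first two terms has modulus at most $\rho(1+\sqrt{1+\Lambda})\le\rho(2+\Lambda)$. The third has modulus at most $\delta$. Thus $\Lambda\le\delta+2\rho(2+\Lambda)$, and the claim follows from $\rho\le\delta/10$. ∎

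We can now prove the recovery guarantee.

**Theorem 9.** *Let $\Phi$ be the $DG(m,r)$ frame, let $k$ and $\epsilon$ satisfy (6), and let $1\le J\le\mathcal C$. All but a fraction $1/\mathcal C$ of the $k$-subsets $S$ have the following property. For every $\alpha$ and every $\mu$, with probability at least $1-1/\mathcal C$ over its own random choices, Algorithm 1 returns an $O(k/\epsilon^2)$-sparse vector $\hat\alpha$ with*
$$\|\hat\alpha-\alpha_S\|\le(1+\epsilon)\,\|\Phi(\alpha-\alpha_S)+\mu\|+2^{-J}\|\alpha_S\|.\tag{13}$$
*The $k$-sparse output $z$ has at most twice this error. On the same event, with $K=O(k/\epsilon^2)$ as in Section III, the number of operations is*
$$O_r\big(J\,(KN+K^{r+2})\log^{O(1)}N\big).$$
*If $K\le\sqrt N/(2^{r+1}m)$, the algorithm can instead be run in $JN^{O(1)}$ operations, uniformly in $r$.*

*Proof.* By Theorem 3 we may take $S$ to be $(3K,\rho)$-isolated. Lemmas 6 and 7 hold for every input, so they apply to each iteration conditionally on the earlier ones. All calls succeed except with probability $3J\mathcal C^{-3}\le1/\mathcal C$. The operation counts follow from these lemmas together with Theorem 4 or Lemma 5.

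Consider one iteration. Put $h=\alpha_S-z$ and $\Delta=\|h\|+\|\nu\|$, so that $g=\Phi h+\nu$. The support of $z$ is either empty or contained in the previous set $T$. Lemma 8 therefore gives $\|\Phi h\|\le2\|h\|$, and hence $\|g\|\le2\Delta$.

For the new set $T$, put $D=S\setminus T$ and $W=S\cup T$. Then $|W|\le2K+2k\le3K$, and $\|H_W\|\le2\delta$ by Lemma 8. We compare $\hat\alpha$ with $\alpha_S+\Phi^*\nu$, first on $D$ and then on $T$.

Outside $S$ we have $z=-h$, so
$$w'(\mathcal G\setminus S)\le2L\|g\|^2+\|h\|^2\le9L\Delta^2 .$$
Lemma 7 gives $\sqrt{w'(D)}\le78\rho\sqrt L\,\Delta/\delta\le\delta\Delta$. Hence $\|z_D\|\le\delta\Delta$, and Lemma 6 gives $\|(\Phi^*g)_D\|\le8\delta\Delta$. Isolation gives $\|(Hh)_S\|\le3\rho\|h\|\le\delta\Delta$. From the identity $\alpha_S+\Phi^*\nu=z+\Phi^*g-Hh$ we obtain
$$\|(\alpha_S+\Phi^*\nu)_D\|\le10\delta\Delta,\qquad\text{while }\hat\alpha_D=0 .$$

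On $T$, step 3 of the algorithm gives
$$\hat\alpha=\big(\alpha_S+\Phi^*\nu+H(\alpha_S-z_T)\big)_T .$$
The vector $\alpha_S-z_T=h_W+z_D$ is supported on $W$ and has norm at most $2\Delta$. The term containing $H$ thus has norm at most $4\delta\Delta$. Since $D$ and $T$ partition $W$,
$$\|\hat\alpha-\alpha_S-(\Phi^*\nu)_W\|\le11\delta\Delta .\tag{14}$$

Also $\|(\Phi^*\nu)_W\|\le\sqrt{1+2\delta}\,\|\nu\|\le(1+\delta)\|\nu\|$. The next iterate $z'$ is at least as close to $\hat\alpha$ as the $k$-sparse vector $\alpha_S$ is. Therefore
$$\|z'-\alpha_S\|\le2\|\hat\alpha-\alpha_S\|\le22\delta\Delta+2(1+\delta)\|\nu\|\le\tfrac12\|h\|+3\|\nu\| .$$
By induction, the last iteration starts with $\Delta\le2^{1-J}\|\alpha_S\|+7\|\nu\|$. For that iteration, (14) gives
$$\|\hat\alpha-\alpha_S-(\Phi^*\nu)_W\|\le77\delta\|\nu\|+2^{-J}\|\alpha_S\| .\tag{15}$$
This proves (13), because $78\delta\le\epsilon$. ∎

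No decoder can replace $1+\epsilon$ in (13) by a constant below $1$ for all $J$. Indeed, for $\gamma\in S$, the inputs $\alpha=\pm e_\gamma$ with $\mu=\mp\varphi_\gamma$ both give $f=0$. For fixed $r$ and $\epsilon$, the range (6) is optimal up to the logarithmic factor, since recovery requires $k\le N$. Finally, $KN+K^{r+2}\le2(K/N)\,\mathcal C$, which gives the sublinear cost stated in the introduction.

The $\ell_2/\ell_2$ bounds follow from (15).

**Corollary 10.** *Under the hypotheses of Theorem 9, let $S$ be uniformly random. Suppose that, given $S$, the entries of $\zeta=\alpha-\alpha_S$ are independent and symmetrically distributed. The vectors $\alpha_S$ and $\mu$ may depend arbitrarily on $S$ and $\zeta$. Then with probability $1-O(4^r/N)$,*
$$\|\hat\alpha-\alpha\|\le(1+\epsilon)\big(\|\alpha-\alpha_S\|+\|\mu\|\big)+2^{-J}\|\alpha_S\| .$$
*If the entries outside $S$ are identically distributed centered Gaussians, then (2) also holds with probability $1-O(4^r/N)$.*

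*Proof.* Condition on the entries of $\zeta$ up to sign. The matrix $H$ has zero diagonal and entries bounded by $\theta$, so $\|\Phi\zeta\|^2-\|\zeta\|^2=\zeta^*H\zeta$ has second moment at most $2\theta^2\|\zeta\|^4$. By Chebyshev's inequality, $\|\Phi\zeta\|\le2\|\zeta\|$ except with probability $O(\theta^2)$.

Hoeffding's inequality and a union bound give $\|H\zeta\|_\infty\le4\theta\sqrt L\,\|\zeta\|$, except with probability $1/\mathcal C$. On that event, every set $W$ of size at most $3K$ satisfies
$$\|(H\zeta)_W\|\le4\theta\sqrt{3KL}\,\|\zeta\|\le\delta\|\zeta\| .$$
Since $\Phi^*\nu=\zeta+H\zeta+\Phi^*\mu$, inequality (15) becomes
$$\|\hat\alpha-\alpha_S-\zeta_W\|\le155\delta\|\zeta\|+(1+78\delta)\|\mu\|+2^{-J}\|\alpha_S\| .\tag{16}$$
The first claim follows because $\|\zeta-\zeta_W\|\le\|\zeta\|$.

In the Gaussian case, $\|\zeta\|_\infty=O(\sqrt{L/\mathcal C})\|\zeta\|$ except with probability $O(1/\mathcal C)$. For small enough $c$ in (6), this gives $\|\zeta_W\|\le\sqrt{3K}\,\|\zeta\|_\infty\le\delta\|\zeta\|$. Since $156\delta\le\epsilon$, inequality (16) then yields (2). ∎
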